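# Learning Equilibria of Undiscounted General-Sum Stochastic Games at the Single-Agent Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning equilibria of finite stochastic games with long-run average payoffs, with no assumption on their recurrence structure. The learner has a generative model, and every nonzero transition probability is at least $\beta$. With $S$ states and $A$ joint actions, $\tilde O(S^3A/(\beta\varepsilon^2))$ samples suffice to find a uniform $\varepsilon$-Nash equilibrium of any two-player general-sum game. The same number suffices for a uniform correlated $\varepsilon$-equilibrium with any number of players. The bound involves no horizon, mixing time, diameter or bias span. Up to one logarithm, it matches a lower bound that already holds for a single decision maker.

## 1 Introduction

Multi-agent reinforcement learning seeks an equilibrium of a stochastic game whose dynamics are known only through samples. Most of its theory fixes a horizon or a discount factor, and the number of samples grows with the effective horizon [12, 20, 26].

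Many interactions have no natural horizon. The standard solution concept is then the *uniform* equilibrium, a single profile that is an approximate equilibrium of every sufficiently long game. With known dynamics, uniform Nash equilibria exist in all two-player games [13, 23], and uniform correlated equilibria exist in all games [19]. They rely on memory, statistical tests and threats, which can make them very sensitive to errors in the model.

Learning guarantees for undiscounted games avoid this difficulty by restricting the game. They assume (i) bounded mixing time or diameter [5, 8, 25], (ii) opposed interests and turn-based moves [2, 3], or (iii) stationary strategies and a horizon parameter [10]. This leaves open whether uniform equilibria of an arbitrary general-sum game can be learned from polynomially many samples.

We show that they can, and that the worst-case cost is that of a single agent. Our contributions are:

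1. An algorithm that learns a uniform $\varepsilon$-Nash equilibrium of any two-player game, or a uniform correlated $\varepsilon$-equilibrium of any multiplayer game, from $\tilde O(S^3A/(\beta\varepsilon^2))$ samples (Theorem 5.1).
2. The structural result behind it: one profile is such an equilibrium in *all* games whose transition probabilities are within a factor $e^{\pm\varepsilon/(40S)}$ of a given game (Propositions 4.10 and 4.11).
3. A lower bound that matches the sample complexity up to one logarithm (Theorem 5.2).

## 2 Motivating Examples

Two examples show why the usual reductions fail.

**Example 1 (Discounting).** Sorin [21] gave a two-player game with one nonabsorbing state whose discounted equilibrium payoffs stay a fixed distance from all its uniform equilibrium payoffs. Solving a discounted game is therefore insufficient, even with exact dynamics.

**Example 2 (Majority Vote).** Player 1 either takes reward $1/2$ forever or enters a repeated game. In that game both players get 1 if both choose action 1, and 0 otherwise. The state records a fresh coin flip at each stage.

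Suppose the coin is fair in the learner's model. The following is a uniform equilibrium of the model for each odd $N$. Player 1 enters, and after $N$ flips both players choose action 1 forever if heads had the majority, and action 2 forever otherwise. If the true coin is slightly biased toward tails and $N$ is large, player 1 loses almost $1/2$ by entering.

So no accuracy of the model makes all of its equilibria valid in the true game. The learner has to select one that is insensitive to the error.

## 3 Background and Problem Formulation

### 3.1 Stochastic Games

A game has $m$ players, a set $\mathcal S$ of $S$ states, and a set $\mathcal A=\prod_i\mathcal A_i$ of $A$ joint actions. It has known rewards $r^i(s,a)\in[0,1]$ and an **unknown** kernel $P(s'\mid s,a)$. Players move simultaneously and observe all past states and actions. Strategies may be randomized and history dependent. We write $g^i_T(s,\sigma)$ for player $i$'s expected average reward over $T$ stages from $s$ under the profile $\sigma$.

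For a distribution $q$ on $\mathcal S$, let $qf=\sum_s q(s)f(s)$. We say $q$ *charges* $s$ if $q(s)>0$. For a kernel $Q$, let $Qf(s,a)=Q(\cdot\mid s,a)f$, extended linearly to mixed actions. Norms are sup norms, and vector inequalities are coordinatewise.

### 3.2 Uniform Equilibria and Minmax Values

**Definition 3.1 (Uniform equilibrium).** A profile $\sigma$ is a *uniform $\varepsilon$-Nash equilibrium* if there is $T_0$ such that
$$g^i_T(s,\tilde\sigma^i,\sigma^{-i})\le g^i_T(s,\sigma)+\varepsilon\qquad\text{for all }T\ge T_0,\ s,\ i,\ \tilde\sigma^i. \tag{1}$$
A *uniform correlated $\varepsilon$-equilibrium* is a mediator that sees the history and privately recommends an action to each player at each stage, such that obedience satisfies (1). A deviation may depend on the recommendations the player has received.

Fix a kernel $Q$. Let $v^i_\lambda$ be the normalized $\lambda$-discounted value of the zero-sum game in which $i$ maximizes $r^i$ against the coalition of the others. We use two classical facts.

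- **Shapley [15].** The number $v^i_\lambda(s)$ is the value of the matrix game $\lambda r^i(s,\cdot)+(1-\lambda)Qv^i_\lambda(s,\cdot)$.
- **Bewley and Kohlberg [4].** For small $\lambda$, both $v^i_\lambda$ and some optimal mixed actions of these matrix games are convergent power series in a positive fractional power of $\lambda$. Hence they converge as $\lambda\to0$, and $\|dv^i_\lambda/d\lambda\|=O(\lambda^{\nu-1})$ for some $\nu>0$.

We fix these optimal actions and put $v^i=\lim_{\lambda\to0}v^i_\lambda$.

With two players, $a,b$ denote actions, $x,y$ denote mixed actions, and $v=(v^1,v^2)$. Let $x_0,y_0$ be the limits of each player's optimal actions for their own reward. Then
$$Qv^1(s,x_0,b)\ge v^1(s),\qquad Qv^2(s,a,y_0)\ge v^2(s)\qquad\text{for all }s,a,b. \tag{2}$$

### 3.3 Problem Formulation

**Problem 1 (Equilibrium Learning with a Generative Model).** Given $\varepsilon,\delta\in(0,1)$ and independent samples from $P(\cdot\mid s,a)$ at pairs of the learner's choice, return a uniform $\varepsilon$-equilibrium of the true game with probability at least $1-\delta$.

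## 4 Approach

Throughout, $Q$ is the learner's model, and minmax values refer to $Q$.

### 4.1 Guarded Components & Lotteries

This subsection concerns two players. A pair $(x,y)$ *stays in* $C$ at $s$ if $Q(C\mid s,x,y)=1$. Its *threat vector* is
$$H(s,x,y)=\Big(\max_a Qv^1(s,a,y),\ \max_b Qv^2(s,x,b)\Big).$$
This is what each player can get by deviating once and then being punished. By (2), $H(s,x,y)\ge v(s)$.

A *perturbation* of $(x,y)$ is a pair $((1-\zeta)x+\zeta a,\ (1-\zeta)y+\zeta b)$ with $0<\zeta<1$. Its possible successors do not depend on $\zeta$, and its threat vector is at most $H(s,x,y)+\zeta$.

**Definition 4.1 (Component).** For $h\in\mathbb R^2$, a nonempty set $C$ is an *$h$-component* if the following holds for every $\xi>0$. Any state of $C$ leads to any state of $C$ by a path of positive length, each step of which is possible under a pair that stays in $C$ and has $H\le h+\xi$.

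In particular, $v\le h$ on $C$. To *navigate* to a state of $C$, the players use at each other state the first pair of a shortest such path.

**Definition 4.2 (Attempt, exit, lottery).** An *attempt* $e$ in $C$ consists of a state $s\in C$, a *base* $(x,y)$ that stays in $C$ at $s$, and one of the following.

- *Type 1:* an action $a\notin\operatorname{supp}x$. The outcome is $q_e=Q(\cdot\mid s,a,y)$.
- *Type 2:* an action $b\notin\operatorname{supp}y$. The outcome is $q_e=Q(\cdot\mid s,x,b)$.
- *Joint:* actions $a\notin\operatorname{supp}x$ and $b\notin\operatorname{supp}y$ such that $(a,y)$ and $(x,b)$ stay in $C$. The outcome is $q_e=Q(\cdot\mid s,a,b)$.

An attempt is an *exit* from $C$ if $q_e(C)<1$. A *lottery* in $C$ is a finitely supported distribution $\mu$ on attempts, with outcome $q_\mu=\sum_e\mu_eq_e$. It is *$h$-guarded* if $C$ is an $h$-component and all its bases have $H\le h$. It is *simple* if it has a single attempt or only joint attempts.

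**Definition 4.3 (Terminal state).** Let $\pi$ be an invariant distribution of a stationary pair $(x,y)$, with mean reward vector $\gamma$. Suppose that $H(\cdot,x,y)\le\gamma$ on $\operatorname{supp}\pi$, and that $\operatorname{supp}\pi$ lies in a $\gamma$-component. Then the states of that component are *terminal*. We fix one such $\gamma(s)$ for each terminal $s$. It satisfies $\gamma(s)\ge v(s)$.

### 4.2 High-Level Intuition

**Few Continuation Values.** A relative error $\eta$ in the dynamics can shift a martingale a little at every stage. If the martingale takes only $S$ values, bending the value scale by $O(\eta)$ at each of them absorbs the drift forever, at total cost $O(S\eta)$. Example 2 fails because its continuation payoff takes more values as $N$ grows.

**Solution Decomposition.** We divide play into *routines*, with a payoff $w(s)$ promised whenever a routine starts at $s$. Inside a routine, random transitions serve only for navigation, whose success depends only on the support of the kernel. Transition probabilities affect the promise only at a routine's last stage, where the next promise is one of the $S$ vectors $w(s')$. Bending therefore applies, however long the routines last.

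**Overall Procedure.** We (i) estimate the kernel in relative error, (ii) find terminal states and enforceable lotteries, (iii) plan routines that lead to terminal states, and (iv) add tests and punishments that are valid for every plausible kernel.

### 4.3 Additional Assumptions and Definitions

**Assumption 1.** Every nonzero entry of $P$ is at least $\beta$.

Set $\alpha=\varepsilon/20$ and $\eta=\alpha/(2S)$. For distributions, write $p\approx q$ if $e^{-\eta}q\le p\le e^{\eta}q$. Then $p$ and $q$ have the same support, and $|pf-qf|\le\eta$ for $f$ with values in $[0,1]$.

**Definition 4.4 (Nature, robustness).** A *nature* chooses a next-state law $p\approx Q(\cdot\mid s,a)$ after each history ending in $(s,a)$. A uniform $\varepsilon$-equilibrium is *robust* if (1) holds under every nature, with a common $T_0$.

Navigation times have geometric tails, uniformly over natures.

**Lemma 4.5 (Bending).** To each $f:\mathcal S\to[0,1]$ one can assign $f^-:\mathcal S\to[0,1]$ and $c_f:\mathcal S\to[1-\alpha,1]$ such that:

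(a) $f-\alpha\le f^-\le f$, and $\|f_1^--f_2^-\|\le2\|f_1-f_2\|$.

(b) For every state $s$, all $p\approx q$ and all $r,\lambda\in[0,1]$,
$$\lambda r+(1-\lambda)pf^--f^-(s)\ \ge\ c_f(s)\big(\lambda r+(1-\lambda)qf-f(s)\big).$$

It follows that $f^+=1-(1-f)^-$ lies between $f$ and $f+\alpha$, and satisfies the reverse of (b) with factor $c_{1-f}(s)$.

**Definition 4.6 (Routine).** Fix $w:\mathcal S\to[0,1]^2$. A *routine* at $s$ is a finite-memory profile started at $s$, with an almost surely finite last stage $\tau$ that is recognized once its actions are played. We require that the conditional law of $(s_\tau,a_\tau,b_\tau)$, given any history on the routine's path, is the same under all natures and is unchanged when a next state is revealed.

- The *outcome* is $q=\mathbb E\,Q(\cdot\mid s_\tau,a_\tau,b_\tau)$.
- The *promise* $W_t$ is the conditional mean of $Qw(s_\tau,a_\tau,b_\tau)$ at the start of stage $t$.
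- The *advantage* $\Delta^i_t$ is the change in coordinate $i$ of this mean when only player $i$'s action at stage $t$ is revealed.

The routine is *$\xi$-good* if $qw=w(s)$, every stage on its path has $H\le W_t+\xi$ and $|\Delta^i_t|\le\xi$, and $\mathbb E\sum_t(\Delta^i_t)^2\le\xi$ under every nature.

### 4.4 Main Algorithm: Robust Equilibrium Planning (REP)

> **Algorithm 1 (REP).**
> 1. Draw $n=\lceil 12\ln(2S^2A/\delta)/(\beta\eta^2)\rceil$ samples at each $(s,a)$. Let $Q$ be the empirical kernel.
> 2. Run `Punish` for each player.
> 3. For a two-player Nash equilibrium, run `Decompose` and `PlanRoutines`, and return `Enforce`.
> 4. For a correlated equilibrium, return `Mediate`.

Each subroutine is a construction from $Q$ alone, given in the proof of its proposition.

**Punishment.** We use the Mertens–Neyman strategy of the model, with a cap on its counter.

**Proposition 4.7 (`Punish`).** There are a constant $K$ and a joint strategy of the opponents of $i$ with the following property. From any state $s$, under any nature and any strategy of $i$, player $i$'s expected total reward in $T$ stages is at most $T(v^i(s)+4\alpha)+K$.

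**Planning.** The first step arranges that progress toward terminal states is always possible. The second finds promises that make this progress compatible with incentives.

**Proposition 4.8 (`Decompose`).** The states can be ordered, terminal states first, so that each other state $s$ is assigned one of two kinds.

- *Forced:* some simple lottery, in a set containing $s$, has an outcome $q_s$ that charges an earlier state, and the lottery is $q_sv$-guarded.
- *Open:* for every $x$ there is $b$ such that $Qv^2(s,x,b)\ge v^2(s)$ and $Q(\cdot\mid s,x,b)$ charges an earlier state.

**Proposition 4.9 (`PlanRoutines`).** There are $w:\mathcal S\to[0,1]^2$, equal to $\gamma$ on terminal states, and a second ordering with terminal states first, such that the following holds. Each nonterminal state has a $\xi$-good routine for every $\xi>0$, whose outcome does not depend on $\xi$ and charges an earlier state.

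**Enforcement.** Without a mediator, a suspicious history must be attributed to a player. A mediator sees disobedience directly.

**Proposition 4.10 (`Enforce`).** Every two-player model $Q$ has a robust uniform $\varepsilon$-Nash equilibrium. Its payoffs from $s$ are within $\varepsilon$ of $w(s)$ for all $T\ge T_0$ and all natures.

**Proposition 4.11 (`Mediate`).** Every model $Q$, with any number of players, has a robust uniform correlated $\varepsilon$-equilibrium.

## 5 End-To-End Guarantees

**Theorem 5.1 (Sample Complexity).** Under Assumption 1, REP draws
$$O\!\left(\frac{S^3A}{\beta\varepsilon^2}\log\frac{2SA}{\delta}\right)$$
samples in total. With probability at least $1-\delta$, it returns (i) a uniform $\varepsilon$-Nash equilibrium of the true game when $m=2$, or (ii) a uniform correlated $\varepsilon$-equilibrium for any $m$, as requested.

The dependence on each of $S$, $A$, $\beta$ and $\varepsilon$ is optimal up to the logarithm.

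**Theorem 5.2 (Lower Bound).** There is an absolute constant $c_0>0$ such that the following holds for $S\ge5$, $A\ge2$, $\beta\le1/4$ and $\varepsilon,\delta\le c_0$. Any algorithm that solves either version of Problem 1 under Assumption 1 draws at least $c_0S^3A/(\beta\varepsilon^2)$ samples in expectation on some game. This holds for adaptive sampling, and even when only one player has a choice of actions.

Letting $\beta\to0$ shows that no finite bound holds without Assumption 1. When players take turns, the mediator can be removed.

**Corollary 5.3 (Turn-Based Games).** If rewards and transitions at each state depend on the action of one known player, the bound of Theorem 5.1 holds for uniform $\varepsilon$-Nash equilibria with any number of players.

## 6 Related Work

**Learning in Stochastic Games.** Bounds for discounted and episodic games grow with the horizon [12, 20, 26]. Average-reward bounds depend on mixing times or diameters [5, 8, 25] or, for general MDPs, on the bias span and a transient time [27]. Such quantities can be infinite or exponential in $S$ under Assumption 1, although these bounds can be better than ours on well-behaved instances. The closest general-sum result is due to He and Parker [10]. They learn stationary equilibria for reachability and cumulative-reward objectives from trajectories, with known support and a bound of fourth order in a horizon parameter.

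**Minimum Transition Probabilities and Relative Error.** Assumption 1 is common in learning for verification [3, 11]. Voloshin et al. [24] combine it with a generative model to recover the support of an MDP, and then plan separately inside and outside its end components. We use the same access model and an analogous separation. Solan [18] and Chatterjee [6] bound the change of zero-sum values under relative perturbations, and [11] applies such bounds to learning in MDPs. Lemma 4.5 is a one-step form of these bounds, which lets it apply to history-dependent play. Neyman [14, Section 8] asks about robust strategies in the zero-sum case. For relative errors, Proposition 4.7 supplies such strategies, and we use them as punishments.

**Existence of Uniform Equilibria.** The counter strategy is due to Mertens and Neyman [13], and the mediator follows Solan and Vieille [19]. Corollary 5.3 has the form of the equilibria of Thuijsman and Raghavan [22].

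Our two-player construction follows the plan of Vieille's existence proof [23]. Terminal states and forced lotteries correspond to his solvable and controlled sets. The cost-weighted fixed point and the implementation of exit distributions also come from [23] and from Solan [17]. Tests on accumulated advantages appear in Simon [16], and Lemma B.5 adapts an argument of Alon et al. [1] to an adversarial nature. These works assume known dynamics. Example 2 prevents a direct appeal to their existence statements, so we give the construction in full. What is new is that it can be carried out with robustness radius $\Omega(\varepsilon/S)$.

## 7 Discussion

In the worst case, learning a uniform equilibrium takes no more samples than learning a near-optimal policy of an MDP with the same $S$, $A$ and $\beta$, up to a logarithm.

The guarantees are statistical. We do not bound the running time of the planning steps or the threshold $T_0$. The lower bound gives all actions to one player, so a better dependence on the individual action sets may be possible when they have similar sizes. We also leave open the rate for Nash equilibria with three or more simultaneous movers.

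## References

[1] N. Alon, B. Gunby, X. He, E. Shmaya, E. Solan. Identifying the deviator. arXiv:2203.03744, 2022.

[2] A. Asadi, K. Chatterjee, P. Kebis. PAC learning in turn-based stochastic games with reachability objectives. arXiv:2607.14877, 2026.

[3] P. Ashok, J. Křetínský, M. Weininger. PAC statistical model checking for Markov decision processes and stochastic games. CAV, 2019.

[4] T. Bewley, E. Kohlberg. The asymptotic theory of stochastic games. Math. Oper. Res., 1976.

[5] R. Brafman, M. Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. JMLR, 2002.

[6] K. Chatterjee. Robustness of structurally equivalent concurrent parity games. arXiv:1107.2009, 2011.

[7] L. de Alfaro. Formal Verification of Probabilistic Systems. PhD thesis, Stanford, 1997.

[8] S. R. Etesami. Fully online decentralized learning in stochastic games with unknown independent chains. arXiv:2610.01181, 2026.

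[9] K. Fan. Minimax theorems. PNAS, 1953.

[10] A. Y. He, D. Parker. Robust PAC learning of concurrent stochastic games. arXiv:2609.04189, 2026.

[11] J. Křetínský, G. Pérez, J.-F. Raskin. Learning-based mean-payoff optimization in an unknown MDP under omega-regular constraints. CONCUR, 2018.

[12] Q. Liu, T. Yu, Y. Bai, C. Jin. A sharp analysis of model-based reinforcement learning with self-play. ICML, 2021.

[13] J.-F. Mertens, A. Neyman. Stochastic games. Int. J. Game Theory, 1981.

[14] A. Neyman. Robust optimization in stochastic games. arXiv:2611.01151, 2026.

[15] L. Shapley. Stochastic games. PNAS, 1953.

[16] R. S. Simon. The structure of non-zero-sum stochastic games. Adv. Appl. Math., 2007.

[17] E. Solan. Stochastic games with two non-absorbing states. Israel J. Math., 2000.

[18] E. Solan. Continuity of the value of competitive Markov decision processes. J. Theoret. Probab., 2003.

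[19] E. Solan, N. Vieille. Correlated equilibrium in stochastic games. Games Econ. Behav., 2002.

[20] Z. Song, S. Mei, Y. Bai. When can we learn general-sum Markov games with a large number of players sample-efficiently? arXiv:2110.04184, 2021.

[21] S. Sorin. Asymptotic properties of a non-zero sum stochastic game. Int. J. Game Theory, 1986.

[22] F. Thuijsman, T. E. S. Raghavan. Perfect information stochastic games and related classes. Int. J. Game Theory, 1997.

[23] N. Vieille. Two-player stochastic games I: a reduction; II: the case of recursive games; and Small perturbations and stochastic games. Israel J. Math. 119, 2000.

[24] C. Voloshin, H. M. Le, S. Chaudhuri, Y. Yue. Policy optimization with linear temporal logic constraints. NeurIPS, 2022.

[25] C.-Y. Wei, Y.-T. Hong, C.-J. Lu. Online reinforcement learning in stochastic games. NeurIPS, 2017.

[26] K. Zhang, S. Kakade, T. Başar, L. Yang. Model-based multi-agent RL in zero-sum Markov games with near-optimal sample complexity. NeurIPS, 2020.

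[27] M. Zurek, Y. Chen. Span-based optimal sample complexity for weakly communicating and general average reward MDPs. NeurIPS, 2024.

## Appendix A. Notation and Overview

| Symbol | Meaning |
|---|---|
| $P$, $Q$ | True kernel, model |
| $\alpha$, $\eta$ | Working accuracy $\varepsilon/20$, relative error $\alpha/(2S)$ |
| $v$, $H$ | Minmax values, threat vector |
| $\gamma$, $w$ | Terminal payoff, promise at the start of a routine |
| $f^-$, $f^+$ | Bent versions of $f$ |
| $\xi$, $\zeta$ | Accuracy of a routine, rate of its attempts |

Only $\eta$ affects the number of samples. The parameters $\xi$ and $\zeta$ are chosen after $Q$ is known and may be arbitrarily small. Constants in Sections B.3–B.6 may depend on $Q$, the rewards and $\alpha$, but never on the nature. Sections B.4 and B.5 analyze the model, and Section B.6 transfers the result to all natures.

## Appendix B. Analysis: Statements with Proof

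### B.1 Sample Complexity Guarantee

**Proof of Theorem 5.1.** Zero entries of $P$ are zero in $Q$. For an entry $p\ge\beta$ with estimate $\hat p$, the multiplicative Chernoff bound gives
$$\Pr(|\hat p-p|>\eta p/2)\le2e^{-n\beta\eta^2/12}\le\delta/(S^2A).$$
Since $[1-\eta/2,1+\eta/2]\subseteq[e^{-\eta},e^\eta]$, a union bound shows that $P$ is a nature for $Q$ with probability at least $1-\delta$. Propositions 4.10 and 4.11 then apply. The total number of samples is $SAn$. ∎

### B.2 Bending

**Proof of Lemma 4.5.** Let $N(u)$ count the states with $f(s)>u$. Define
$$\phi(t)=\int_0^te^{-2\eta N(u)}\,du,\qquad f^-=\phi\circ f.$$
The integrand lies in $[1-\alpha,1]$, so $f-\alpha\le f^-\le f$. Replacing $f_1$ by $f_2$ changes $N$ by at most $S\|f_1-f_2\|$ in $L^1$, and so changes $\phi$ by at most $\alpha\|f_1-f_2\|$. Since $\phi$ is 1-Lipschitz, (a) follows.

Put $z=f(s)$ and $c=c_f(s)=e^{-\eta(2N(z)+1)}$. As $N(z)<S$, we have $c\in[1-\alpha,1]$. The integrand is at least $e^\eta c$ to the right of $z$ and at most $e^{-\eta}c$ to its left. Hence
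$$\rho\,(\phi(t)-\phi(z))\ge c\,(t-z)\qquad\text{for all }t\in[0,1],\ \rho\in[e^{-\eta},e^\eta].$$
Take $t=f(s')$ and $\rho=p(s')/q(s')$, and average over $s'\sim q$. This gives $pf^--\phi(z)\ge c(qf-z)$. Taking $t=r$ and $\rho=1$, and using $\phi(r)\le r$, gives $r-\phi(z)\ge c(r-z)$. A convex combination of the two proves (b). ∎

### B.3 `Punish` and `Mediate` proofs

Consider a zero-sum game on $Q$ with reward $r\in[0,1]$ and values $v_\lambda\to v$. Let $\lambda(k)=1/(k\ln^2k)$. Along a play, define a counter by $k_1=M$ and
$$d_t=r_t-v(s_{t+1})+2\alpha,\qquad k_{t+1}=\min\{M+\alpha t,\ \max\{M,\ k_t+d_t\}\}.$$
Write $\lambda_t=\lambda(k_t)$. The maximizer's *counter strategy* plays the fixed $\lambda_t$-optimal mixed action at stage $t$. In this subsection $a_t$ is the joint action.

**Lemma B.1 (Counter).** Let $\alpha\in(0,1/2]$ and $\eta=\alpha/(2S)$. For every large $M$ there is $K$ with the following property. Let $(\mathcal F_t)$ be a filtration such that $\mathcal F_t$ contains the history up to $s_t$, and the law of $s_{t+1}$ given $\mathcal F_t$ and $a_t$ is $\approx Q(\cdot\mid s_t,a_t)$. Suppose that for all $t$,
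$$\mathbb E[\lambda_tr_t+(1-\lambda_t)Qv_{\lambda_t}(s_t,a_t)\mid\mathcal F_t]\ge v_{\lambda_t}(s_t). \tag{3}$$
Then:

(a) $\mathbb E[v(s_\tau)\mid\mathcal F_t]\ge v(s_t)-2\alpha$ for every bounded stopping time $\tau\ge t$.

(b) $\mathbb E[\sum_{j=t}^Tr_j\mid\mathcal F_t]\ge(T-t+1)v(s_t)-4\alpha T-K$ for all $T\ge t$.

*Proof.* Take $M$ so large that $(1+4/\alpha)/\ln M\le\alpha/2$ and, for all $k,k'\ge M$ with $|k-k'|\le2$,
$$\|v_{\lambda(k)}-v\|\le\tfrac\alpha6,\qquad\|v_{\lambda(k)}-v_{\lambda(k')}\|\le\tfrac{\alpha}{12}\lambda(k),\qquad|\lambda(k)-\lambda(k')|\le\tfrac{\alpha}{12}\lambda(k).$$
The middle condition is attainable because its left side is $O(\lambda(k)^\nu/k)=o(\lambda(k))$.

Let $u_t=(v_{\lambda_t})^-$, so that $v-7\alpha/6\le u_t\le v+\alpha/6$. Put $Y_t=u_t(s_t)-1/\ln k_t$. By (3) and Lemma 4.5(b),
$$\mathbb E[u_t(s_{t+1})-u_t(s_t)\mid\mathcal F_t]\ge-\lambda_t\,\mathbb E[r_t-u_t(s_{t+1})\mid\mathcal F_t]\ge\lambda_t\big(\tfrac{5\alpha}6-\mathbb E[d_t\mid\mathcal F_t]\big).$$
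Since $|k_{t+1}-k_t|\le|d_t|\le2$, three more estimates hold.

- By Lemma 4.5(a), $\|u_{t+1}-u_t\|\le\alpha\lambda_t/6$.
- Since $-1/\ln k$ has derivative $\lambda(k)$, we have $1/\ln k_t-1/\ln k_{t+1}\ge\lambda_t(k_{t+1}-k_t)-\alpha\lambda_t/6$.
- We have $k_{t+1}-k_t\ge d_t$ unless the cap binds. If it binds, then $k_{t+1}\ge k_t$ and $\lambda_t\le2\lambda(M+\alpha t)$.

Adding these gives
$$\mathbb E[Y_{t+1}-Y_t\mid\mathcal F_t]\ge\alpha\lambda_t/2-4\lambda(M+\alpha t).$$
The subtracted terms sum to at most $4/(\alpha\ln M)$. Optional stopping gives (a), with total error at most $\alpha/6+7\alpha/6+\alpha/2<2\alpha$.

Summing the same inequality gives $\mathbb E[\sum_{j\ge t}\lambda_j\mid\mathcal F_t]\le4/\alpha$. So the expected number of later stages with counter $M$ is at most $4/(\alpha\lambda(M))$. Now sum $k_{j+1}-k_j\le d_j+2\cdot\mathbf 1\{k_{j+1}=M\}$ over $t\le j\le T$. The cap ensures $k_{T+1}-k_t\ge-\alpha(t-1)$. Together with (a), this gives (b) with $K=8/(\alpha\lambda(M))$. ∎

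**Proof of Proposition 4.7.** The opponents use the counter strategy for the reward $1-r^i$, whose limit value is $1-v^i$. By Shapley's theorem, (3) holds against every strategy of $i$. Apply Lemma B.1(b) with $t=1$. ∎

**Proof of Proposition 4.11.** The mediator keeps one counter for each player. At stage $t$ it chooses a Nash equilibrium $x_t$ of the one-shot game with payoffs
$$\lambda^i_tr^i(s_t,\cdot)+(1-\lambda^i_t)Qv^i_{\lambda^i_t}(s_t,\cdot),$$
and draws the recommendations independently from it. After a first disobedience by $i$, it recommends `Punish` to the others and a fixed action to $i$.

An equilibrium gives each player at least their maxmin payoff. So under obedience, (3) holds for every player.

Couple a deviation of player $i$ with obedient play up to the first disobedience. Condition on the player's information when this occurs, at a stage $t\le T$ where $a^i$ is recommended and $b^i$ is played. By Lemma B.1(b), obeying from $t$ onward would earn, after stage $t$, at least
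$$(T-t)\big(Qv^i(s_t,a^i,x_t^{-i})-\eta\big)-4\alpha T-K.$$
By Proposition 4.7, disobeying earns, after stage $t$, at most
$$(T-t)\big(Qv^i(s_t,b^i,x_t^{-i})+\eta\big)+4\alpha T+K.$$
The one-shot payoff is within $\lambda(M)+\alpha/6\le\alpha/2$ of $Qv^i$, and $a^i$ is a best reply. Hence $Qv^i(s_t,b^i,x_t^{-i})\le Qv^i(s_t,a^i,x_t^{-i})+\alpha$. The total gain is at most $10\alpha T+2K+1$, which is below $\varepsilon T$ for large $T$. ∎

**Proof of Corollary 5.3.** Estimate one row for each state and action of its mover, so that $Q$ is turn-based. Then $x_t$ can be chosen pure. It is a function of the public history, so every player detects disobedience. Punishment requires only the current mover to randomize. The players can therefore carry out the construction without a mediator. ∎

### B.4 `Decompose` proofs

Let a stationary pair $(x,y)$ stay in $C$ at every state of $C$, and consider the exits from $C$ with this base. A stage *uses* an exit if it is played at the exit's state and the exit's action, or both its actions, are chosen. Play remains in $C$ until the first stage $\tau$ that uses an exit.

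**Lemma B.2 (Limit exit law).** Take a sequence of profiles started in $C$ whose mixed actions converge to $(x,y)$ uniformly over histories. Along a subsequence there are weights $\mu_e\ge0$ such that $\Pr(\tau<\infty)\to\sum_e\mu_e$ and
$$\Pr(\text{stage }\tau\text{ uses only }e,\ s_{\tau+1}=s')\to\mu_eq_e(s').$$

*Proof.* There are finitely many exits, so their probabilities converge along a subsequence. Given that player 1 chooses the action of a type-1 exit, player 2's simultaneous action keeps its prescribed law. This law tends to $y$, which gives no weight to type-2 exits. The same holds with the players exchanged. A joint exit determines both actions and excludes all other exits. ∎

**Proof of Proposition 4.8.** List the terminal states. Then keep appending states that are forced or open with respect to those already listed. Suppose a nonempty set $D$ remains. Let $h^2=\max_Dv^2$, and let $D_2\subseteq D$ be the set of maximizers. Any $q$ with $q(D)=1$ and $qv^2\ge h^2$ has $q(D_2)=1$. Since no state of $D$ is forced, we obtain:

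(∗) If a simple lottery in a subset of $D_2$ has outcome $q$ and is $qv$-guarded, then $q(D_2)=1$.

Call $x$ *admissible* at $s\in D_2$ if $(x,y_0)$ stays in $D_2$ and $H^2(s,x,y_0)\le h^2$. Since $s$ is not open, there is $x$ such that $(x,b)$ stays in $D$, hence in $D_2$, whenever $Qv^2(s,x,b)\ge h^2$. This gives $H^2\le h^2$. By (2), every $b\in\operatorname{supp}y_0$ then attains $h^2$. So an admissible $x$ exists.

Draw an edge $s\to s'$ if, for some admissible $x$, a perturbation of $(x,y_0)$ stays in $D_2$ and can reach $s'$. Let $C$ be a bottom strongly connected component. Put
$$h^1=\max_{s\in C,\,a}Qv^1(s,a,y_0),\qquad h=(h^1,h^2),\qquad C'=\{s\in C:v^1(s)=h^1\}.$$
Then $C$ is an $h$-component. In particular, any $q$ with $q(C)=1$ and $qv^1\ge h^1$ has $q(C')=1$.

*Step 1: player 1's exits.* Let $(s,a)$ attain $h^1$, and put $q=Q(\cdot\mid s,a,y_0)$. By (2), $qv\ge h$. If $q(C)<1$, then $a$ with an admissible base is a simple $qv$-guarded lottery. By (∗), $q(D_2)=1$. So $q$ follows edges, which contradicts $q(C)<1$.

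Hence $q(C)=1$, so $q(C')=1$ and $C'$ is nonempty. At $s\in C'$, (2) shows that every action in $\operatorname{supp}x_0$ attains $h^1$. Thus $(x_0,y_0)$ stays in $C'$. With this base, every type-1 exit from $C'$ has $q_ev^1<h^1$.

*Step 2: player 2's exits.* Let $s\in C'$, let $b$ maximize $Qv^2(s,x_0,\cdot)$, and put $q=Q(\cdot\mid s,x_0,b)$. Then $qv\ge H(s,x_0,y_0)\ge h$. Either $q(C)=1$, or $b$ is a simple $qv$-guarded lottery in $C$. In both cases $q(D_2)=1$.

It follows that $H(s,x_0,y_0)=h$ and that $x_0$ is admissible. So $q$ follows edges, $q(C)=1$, and $q(C')=1$. Thus every type-2 exit from $C'$ has $q_ev^2<h^2$.

*Step 3: joint exits.* Start in $C'$ under the kernel $Q$, and let each player use their own counter strategy, with an accuracy $\alpha'$ in place of $\alpha$. Let $\alpha'\to0$ and $M\to\infty$. The mixed actions converge uniformly to $(x_0,y_0)$. Let $\mu$ be the limit exit law from $C'$.

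For player 1, (3) holds even if $\mathcal F_t$ includes player 2's action at stage $t$. We may therefore stop at $\tau$ if that stage uses a type-2 exit, and at $\tau+1$ otherwise. Lemma B.1(a) and bounded convergence give
$$\sum_{e\text{ type 1 or joint}}\mu_e(q_ev^1-h^1)\ge0. \tag{4}$$
The symmetric inequality holds for player 2.

Suppose the joint exits have positive weight, and normalize them to a lottery in $C$ with outcome $q$. By (4), its counterpart, and Steps 1 and 2, $qv\ge h$. By (∗), $q(D_2)=1$. So $q$ follows edges, and $q(C')=1$. This is impossible for exits from $C'$.

The joint exits therefore have weight zero. The strict inequalities of Steps 1 and 2 now force $\mu=0$.

*Step 4: a terminal state.* Along this sequence, choose horizons $T\to\infty$ with $K/T\to0$. Let $\pi$ be a limit point of the expected state frequencies. It is invariant under $(x_0,y_0)$, and it is supported on $C'$ because $\mu=0$. By Lemma B.1(b), its mean reward satisfies $\gamma\ge h$. So the states of $C$ are terminal, which contradicts $C\subseteq D$. ∎

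### B.5 `PlanRoutines` proofs

Given $w$, call a lottery $\mu$ *balanced* if it is $q_\mu w$-guarded and each of its type-$i$ attempts has $q_ew^i=q_\mu w^i$.

**Lemma B.3 (Running a lottery).** A balanced lottery in $C$ can be run from any state of $C$ as a routine with outcome $q_\mu$. For any $\xi>0$, the routine can be chosen to satisfy the bounds on $H$ and $\Delta$ in Definition 4.6.

*Proof.* Cycle through the attempts $e_1,e_2,\ldots$, navigating to each with pairs that have $H\le q_\mu w+\zeta$. Try $e_j$ once per cycle, with success probability
$$\zeta_j=\frac{\zeta\mu_j}{1-\zeta\sum_{l<j}\mu_l}.$$
In a type-$i$ attempt, player $i$ moves probability $\zeta_j$ from the base to the attempt's action. In a joint attempt, each player moves probability $\sqrt{\zeta_j}$. The routine ends when the attempt's action or actions are played. A failure keeps the play in $C$.

Each cycle ends the routine at $e_j$ with probability $\zeta\mu_j$, under any nature. So the outcome is $q_\mu$ and all promises are $q_\mu w+O(\zeta)$. Promises do not change during navigation, and $H\le W_t+O(\sqrt\zeta)$ throughout.

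In a type-$i$ attempt both advantages are $O(\zeta)$, where for player $i$ we use balance. In a joint attempt, an advantage is $O(\sqrt\zeta)$ with probability $O(\sqrt\zeta)$, and $O(\zeta)$ otherwise. The expected number of attempts is $O(1/\zeta)$, so $\mathbb E\sum_t(\Delta^i_t)^2=O(\sqrt\zeta)$. Take $\zeta$ small. ∎

**Proof of Proposition 4.9.**

*Step 1: the promises.* Define a kernel $\bar Q$ as follows. Terminal states are absorbing. A forced state $s$ has one action per player and moves by $q_s$. Open states keep $Q$. Since $q_sv\ge v(s)$, inequality (2) also holds for $\bar Q$, and Proposition 4.8 gives:

(R) At each nonterminal $s$, for every $x$ there is $b$ such that $\bar Qv^2(s,x,b)\ge v^2(s)$ and $\bar Q(\cdot\mid s,x,b)$ charges a state that is earlier in the first ordering.

Fix $\kappa>0$, and consider stationary pairs in which each action of player 2 has probability at least $e^{-\kappa}/|\mathcal A_2|$. By (R), they reach a terminal state almost surely. So the expected value of $\gamma$ at absorption is continuous in the pair. Kakutani's theorem gives a pair $(x_\kappa,y_\kappa)$, with absorption payoffs $w_\kappa$, such that
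$$\operatorname{supp}x_\kappa(s)\subseteq\arg\max_a\bar Qw^1_\kappa(s,a,y_\kappa),\qquad y_\kappa(b\mid s)\propto\exp\big(\kappa\,\bar Qw^2_\kappa(s,x_\kappa,b)\big).$$
Let $\kappa\to\infty$ along a sequence on which $(x_\kappa,y_\kappa,w_\kappa)\to(x,y,w)$ and $\mathcal A^*(s)=\operatorname{supp}x_\kappa(s)$ is constant. Two facts follow.

- We have $\bar Qw^1_\kappa(s,a,y_\kappa)\le w^1_\kappa(s)$, with equality on $\mathcal A^*(s)$, and likewise in the limit. So $w^1_\kappa(s_t)$ is a martingale whenever player 1 uses only $\mathcal A^*$ against $y_\kappa$.
- The *cost* $\ell(s,b)=w^2(s)-\bar Qw^2(s,x,b)$ is nonnegative, and $y_\kappa(b\mid s)=e^{-\kappa\ell(s,b)+o(\kappa)}$.

Call $b$ *free* if its cost is zero, and *costly* otherwise. Actions in $\operatorname{supp}y$ are free.

We claim that $w\ge v$. This holds at terminal states. The function $w^1_\kappa-v^1$ is superharmonic for the absorbing chain $(x_0,y_\kappa)$. The function $w^2-v^2$ is superharmonic for the absorbing chain in which player 2 answers $x$ as in (R). The claim follows.

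Hence $H(s,x,y)\le w(s)$ at open states. At a forced state, the lottery is balanced and $q_sw=w(s)$.

*Step 2: a closed set.* Build the second ordering one state at a time, and let $D\neq\emptyset$ be the set not yet listed. Let $\omega$ be an extreme point of the convex hull of $w(D)$, and put $D^*=\{s\in D:w(s)=\omega\}$. If $qw=\omega$ and $q(D^*)<1$, then $q$ charges a listed state. It therefore suffices to find good routines with such an outcome at one state of $D^*$.

Suppose $(x,y)$ can leave $D^*$ at some $s\in D^*$ under $\bar Q$. If $s$ is open, one stage of $(x,y)$ is a routine with zero advantages. If $s$ is forced, apply Lemma B.3. In both cases we are done.

Otherwise, draw an edge for each transition of a perturbation of $(x,y)$ that stays in $D^*$ under $\bar Q$. Let $C$ be a bottom strongly connected component. Every exit from $C$ with base $(x,y)$ is at an open state and has $q_e(D^*)<1$.

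To pass from $\bar Q$ back to $Q$, we use the following observation. For a set $B$ of nonterminal states, let $\tilde B$ be the union of $B$ with the components of the lotteries of its forced states.

(L) Suppose that, under $\bar Q$, the pair $(x,y)$ stays in $B$, and $B$ is strongly connected by perturbations that stay in $B$. If $v\le h$ on $B$ and $H(\cdot,x,y)\le h$ at the open states of $B$, then $\tilde B$ is an $h$-component under $Q$.

Indeed, a forced $s\in B$ has $q_s(B)=1$, so $q_sv\le h$ and its lottery is $h$-guarded. Navigation in that lottery's component, together with small perturbations toward its attempts, stays in $\tilde B$ and reaches every state charged by $q_s$. Every state of that component also leads back to $s$. This proves (L). In particular, $\tilde C$ is an $\omega$-component.

*Step 3: the exit law.* Run $(x_\kappa,y_\kappa)$ under $\bar Q$ from a state of $C$. The first exit stage $\tau$ has finite mean. Let $\mu$ be the limit exit law. Optional stopping gives $q_\mu w=\omega$.

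Type-1 exits in $\operatorname{supp}\mu$ use $\mathcal A^*$, so they have $q_ew^1=\omega^1$. A type-2 exit $(s,b)$ has $q_ew^2=\omega^2-\ell(s,b)$. Every costly action in $C$ is a type-2 exit, because $w$ is constant on $C$. We call these the *costly exits*.

If $\mu$ gives them no weight, it is a balanced lottery in $\tilde C$, and Lemma B.3 finishes the proof. Assume from now on that they have positive weight.

*Step 4: a lottery of costly actions.* Suppose the pairs $(x,b)$ with $b$ free could lead out of $C$ from every state. Then $\mathbb E\tau=e^{o(\kappa)}$, and costly exits would have weight zero. So there is a set $B\subseteq C$ that is closed and strongly connected under these pairs.

Among the maximizers of $v^2$ on $B$, let $s$ be earliest in the first ordering, and take $b$ from (R). If $(x,b)$ stayed in $B$, it would stay among the maximizers and reach an earlier one. So $b$ is costly. Let $\ell^*>0$ be the least cost of a costly action in $B$. Then
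$$\max_Bv^2\le\bar Qv^2(s,x,b)\le\bar Qw^2(s,x,b)\le\omega^2-\ell^*.$$
Put $\omega'=(\omega^1,\omega^2-\ell^*)$. Free actions stay in $B$, and costly actions have $Qv^2\le\omega^2-\ell^*$. So $H(\cdot,x,y)\le\omega'$ at the open states of $B$. By (L), $\tilde B$ is an $\omega'$-component.

Run $(x,y_\kappa)$ in $B$, and let $\mu'$ be its limit exit law. The only exits used are costly actions. The expected exit time is at most $e^{\kappa\ell^*+o(\kappa)}$, so $\mu'$ is supported on actions of cost $\ell^*$. Since $w^1_\kappa$ is a martingale, $q_{\mu'}w^1=\omega^1$. Thus $\mu'$ is a balanced lottery in $\tilde B$ with $q_{\mu'}w=\omega'$.

*Step 5: costly exits are neutral for player 1.* We claim that
$$\sum_{e\text{ costly}}\mu_e(q_ew^1-\omega^1)=0. \tag{5}$$
Consider the MDP on $C$ with actions $\mathcal A^*$, in which the successors of $(s,a)$ are all states reachable by $(a,b)$ with $b$ free. An *end component* [7] is a subset of $C$, with a nonempty set of actions at each of its states, that is closed and strongly connected under those actions. Maximal end components (MECs) are disjoint. Call $(s,a)$ *inner* if it belongs to a MEC. We need two estimates.

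First, $w^1_\kappa$ varies by at most $e^{-\Omega(\kappa)}$ on each MEC. To see this, let player 1 randomize uniformly over the MEC's actions against $y_\kappa$. Stop on reaching a chosen state of the MEC, or just after a costly action. The expected duration is $e^{o(\kappa)}$, so the second case has probability $e^{-\Omega(\kappa)}$. Optional stopping gives the estimate.

Second, in the process of Step 3, the expected number of non-inner stages $t\le\tau$ is at most $e^{o(\kappa)}$. To see this, collapse each MEC to a node, treat the other states of $C$ as nodes, and give the outside of $C$ rank zero. Repeatedly give the next rank to a node all of whose non-inner pairs have a ranked successor.

This ranks every node. Otherwise each unranked node would have a non-inner pair with only unranked successors. A bottom component of the graph formed by these pairs and the inner pairs of the unranked nodes would be an end component containing a non-inner pair, which is impossible.

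A non-inner stage lowers the rank with probability at least $e^{-o(\kappa)}$. An inner stage preserves the rank or ends the process. So the process ends within $S$ further non-inner stages with probability at least $e^{-o(\kappa)}$, which gives the second estimate.

Each increment of $w^1_\kappa$ has mean zero given the history and player 1's action. Hence
$$\mathbb E\sum_{t\le\tau}\mathbf 1\{(s_t,a_t)\text{ inner}\}\big(w^1_\kappa(s_{t+1})-w^1_\kappa(s_t)\big)=0.$$
The terms with $b_t$ free telescope over runs inside a MEC. The number of runs is at most one more than the number of non-inner stages. By the two estimates, these terms contribute $o(1)$. The only other possible term has $t=\tau$ and $b_\tau$ costly. By the second estimate, a costly action occurs at a non-inner stage with probability $o(1)$. Passing to the limit proves (5).

Let $\bar\ell>0$ be the $\mu$-weighted sum of the costs of the costly exits. From (5) and $q_\mu w=\omega$,
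$$\sum_{e\text{ not costly}}\mu_e(q_ew-\omega)=(0,\bar\ell). \tag{6}$$

*Step 6: assembly.* We offset the surplus (6) with $\mu'$, using a device that runs inside $\tilde B$.

A *gate* has parameters $s\in B$, $a\notin\operatorname{supp}x(s)$ and $p\in(0,1)$. The players try $((1-\zeta')x+\zeta'a,\ y)$ at $s$ up to $L$ times, navigating back to $s$ in $\tilde B$ after each failure. The gate *succeeds* when $a$ is played. After $L$ failures they run $\mu'$ as in Lemma B.3, and the routine ends when that run does. We take $(1-\zeta')^L=p$, with $L$ so large that $\zeta'\le\zeta$.

**Case A: some $s\in B$ and $a\notin\operatorname{supp}x(s)$ are such that $(a,y)$ stays in $C$.** Use the cycle of Lemma B.3 in $\tilde C$. Its items are the non-costly exits, with weights $\mu_e$, and a gate at $(s,a)$, with weight $\bar\ell/\ell^*$. Normalize these weights. For the gate, $p$ is the item's rate $\zeta_j$, and a success resumes the cycle.

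By (6), the outcome has mean $\omega$. Outside the gate, promises are $\omega+O(\zeta)$, and the estimates of Lemma B.3 hold unchanged.

Inside the gate, the promise is a convex combination of $\omega'$ and a vector $\omega+O(\zeta)$. It is therefore at least $\omega'-O(\zeta)$, which gives the bound on $H$. Its first coordinate is $\omega^1+O(\zeta)$. In a trial, player 2's advantage is zero, and player 1's is $O(\zeta)$ with second moment $O(\zeta'\zeta^2)$. A pass through the gate has at most $1/\zeta'$ trials in expectation, and there are $O(1/\zeta)$ passes in expectation. The trials thus add $O(\zeta)$ to the expected sum of squares, and the run of $\mu'$ adds $O(\sqrt\zeta)$.

**Case B: there is no such pair.** An edge of $C$ starting in $B$ then uses only $\operatorname{supp}x$ and free actions, so it stays in $B$. Hence $B=C$. There are no free type-2 exits. There are also no joint exits, since one would supply a pair for Case A. By (6), some type-1 exit $e=(s,a)$ has $q_ew=(\omega^1,\omega^2+d)$ with $d>0$.

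Start at $s$ and run a single gate with $p=d/(d+\ell^*)$, where a success now ends the routine. The outcome has mean $\omega$. During the gate, promises are at least $\omega'$ and have first coordinate $\omega^1$. Player 1's advantages are zero. Player 2's are $O(\zeta')$, over at most $1/\zeta'$ trials in expectation. Lemma B.3 covers the run of $\mu'$.

In both cases the routine is $\xi$-good for small $\zeta$. Its outcome is independent of $\zeta$ and gives positive weight to an exit from $C$, so it can leave $D^*$. ∎

### B.6 `Enforce` proofs

**Proof of Proposition 4.10.** Fix the initial state $s_1$. Let $\sigma$ run $\xi$-good routines one after another, until the state between routines is terminal. From there it uses the terminal play of Lemma B.4 below, during which we set $W_t=\gamma$ and $\Delta_t=0$.

Under any nature, a routine leads to an earlier state with probability bounded below independently of $\xi$. So the expected number of routines is at most some $N_0\ge1$ that is independent of $\xi$. Fix $\xi=\alpha^4/(4N_0)$. Routines have finite memory, so the time until terminal play has geometric tails, uniformly over natures.

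*The potential.* During a routine or terminal play begun at $s$, put $c^i_t=c_{1-w^i}(s)$ and
$$\Phi^i_t=(w^i)^+(s)+c^i_t\big(W^i_t-w^i(s)\big),\qquad X^i_t=\sum_{j\le t}c^i_j\Delta^i_j.$$
Then $\Phi^i_t\ge W^i_t-\alpha$. If $H_t$ is the threat vector of the pair that $\sigma$ prescribes, we get
$$v^i(s_t)\le H^i_t\le\Phi^i_t+\alpha+\xi. \tag{7}$$

Suppose player $i$ chooses an action $a^i_t$ in the support of $\sigma$, and the opponent follows $\sigma$. Under every nature,
$$\mathbb E[\Phi^i_{t+1}\mid\text{history},a^i_t]\le\Phi^i_t+c^i_t\Delta^i_t. \tag{8}$$
To verify this, condition on both actions. If the stage is not the last of a routine, the new promise does not depend on the next state. If it is the last, then $\Phi^i_{t+1}=(w^i)^+(s_{t+1})$, and Lemma 4.5 with $\lambda=0$ bounds its mean by $(w^i)^+(s)+c^i_t\big(Qw^i(s_t,a_t,b_t)-w^i(s)\big)$. Averaging over the opponent's action gives (8).

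*The alarm.* Raise an alarm after the first stage $t$ at which one of the following holds.

1. An action outside the support of $\sigma$ was played.
2. $|X^i_t|>\alpha$ for some $i$.
3. $t\ge T_1$, and either stage $t$ was not part of terminal play, or the average reward vector so far is more than $2\alpha$ from that play's $\gamma$.

Under $\sigma$, each $X^i$ is a martingale with second moment at most $N_0\xi$. By Doob's inequality, condition 2 has probability at most $\alpha^2/2$. By Lemma B.4, the same holds for condition 3 when $T_1$ is large. Both bounds hold for all natures.

Lemma B.5 assigns a player to each alarm history. The equilibrium $\sigma^*$ follows $\sigma$ until an alarm. After that, the opponent of the blamed player uses `Punish`, and the blamed player acts arbitrarily.

*Compliance.* By Lemma 4.5 and $qw=w(s)$, the function $(w^i)^-$ is a submartingale under $\sigma$ along the states between routines. So the terminal payoff has mean at least $w^i(s_1)-\alpha$. Without an alarm, the average reward is within $2\alpha$ of that payoff. Thus for $T\ge T_1$,
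$$g^i_T(s_1,\sigma^*)\ge w^i(s_1)-4\alpha. \tag{9}$$

*Deviation.* Let player $i$ use any strategy against $\sigma^*$. Let $\tau$ be the smaller of $T$ and the alarm stage. Put $\Psi=\Phi^i_\tau$ if player $i$ leaves the support at stage $\tau$, and $\Psi=\Phi^i_{\tau+1}$ otherwise. The stopped process $X^i$ never exceeds $\alpha+\xi$, so (8) gives
$$\mathbb E\Psi\le\Phi^i_1+\alpha+\xi\le w^i(s_1)+3\alpha.$$

The first $\tau$ stages earn at most $T_1+\tau(\Psi+2\alpha)$. For $\tau\le T_1$ this follows from $\Psi\ge-\alpha$. For $\tau>T_1$, condition 3 did not hold at stage $\tau-1$, and $\Psi\ge\gamma^i$.

If player $i$ stayed in the support, (7) gives $v^i(s_{\tau+1})\le\Psi+2\alpha$. If not, the mean of $v^i(s_{\tau+1})$ given the history and the offending action is at most $H^i_\tau+\eta\le\Psi+2\alpha$. The opponent is blamed with probability at most $2\alpha$. By Proposition 4.7, the remaining stages therefore earn in expectation at most
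$$\mathbb E[(T-\tau)(\Psi+6\alpha)]+K+2\alpha T.$$

Adding the two parts,
$$g^i_T(s_1,\tilde\sigma^i,\sigma^{*,-i})\le w^i(s_1)+11\alpha+(T_1+K)/T. \tag{10}$$
For $T\ge(T_1+K)/\alpha$, inequalities (9) and (10) bound the gain from deviating by $16\alpha<\varepsilon$. They also place the equilibrium payoff within $12\alpha$ of $w(s_1)$. ∎

**Lemma B.4 (Terminal play).** From a terminal state with payoff $\gamma$, there is a profile that uses only pairs with $H\le\gamma+\xi$ and has the following property. As $T'\to\infty$, the probability that the average reward over the first $t$ stages is more than $7\alpha/4$ from $\gamma$ for some $t\ge T'$ tends to zero, uniformly over natures.

*Proof.* Take $\pi$ and $(x,y)$ from Definition 4.3. The support of $\pi$ is a union of recurrent classes $R$, whose mean rewards $g_R$ satisfy $\gamma=\sum_R\pi(R)g_R$. In round $k=1,2,\ldots$, navigate to each $R$ in turn and play $(x,y)$ there for $\lceil\pi(R)k\rceil$ stages.

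Fix $R$ and $i$. Let $f$ be player $i$'s $\lambda$-discounted payoff under $(x,y)$ and $Q$, with $\lambda$ so small that $|f-g^i_R|\le\alpha/4$ on $R$. By Lemma 4.5, the bounded variables
$$r^i_t-f^-(s_t)+\tfrac{1-\lambda}{\lambda}\big(f^-(s_{t+1})-f^-(s_t)\big)$$
have nonnegative conditional means while $(x,y)$ is played in $R$. By Azuma's inequality, a block of $l$ such stages has average reward at least $g^i_R-3\alpha/2$, except with probability $e^{-\Omega(l)}$. Using $f^+$ gives the matching upper bound.

Navigation in round $k$ takes at most $\sqrt k$ stages, except with probability $e^{-\Omega(\sqrt k)}$. All these failure probabilities are summable. Outside them, round $k$ has length $k+O(\sqrt k)$ and average reward within $3\alpha/2+o(1)$ of $\gamma$. The current round and any fixed number of initial rounds then form a vanishing fraction of the elapsed time. ∎

**Lemma B.5 (Blame).** Let $\mathcal H$ be a prefix-free set of finite histories that has probability at most $\alpha^2$ under $\sigma$ and every nature. One can assign a player to each history in $\mathcal H$ so that, under any unilateral deviation and any nature, the histories assigned to the non-deviating player have probability at most $2\alpha$.

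*Proof.* Let $\mathcal M_i$ be the set of measures on $\mathcal H$ induced by a deviation of $i$ and a nature. This set is convex. Indeed, a mixture is realized by averaging the deviations and the natures with their posterior weights, and the set $\{p:p\approx q\}$ is convex.

Let $\rho_i\in\mathcal M_i$ arise from the deviation $\tilde\sigma^i$ and the nature $\nu_i$. The probability of a history is a product of one factor for each player and one for nature. So $\rho_1(h)\rho_2(h)=\Pr_{\sigma,\nu_1}(h)\Pr_{\tilde\sigma,\nu_2}(h)$, where $\tilde\sigma=(\tilde\sigma^1,\tilde\sigma^2)$. By Cauchy–Schwarz,
$$\min_{f\in[0,1]^{\mathcal H}}\sum_h\big[f(h)\rho_1(h)+(1-f(h))\rho_2(h)\big]\le\sum_h\sqrt{\rho_1(h)\rho_2(h)}\le\alpha.$$
The objective is affine in $(\rho_1,\rho_2)$. It is affine and continuous in $f$ on the compact convex set $[0,1]^{\mathcal H}$. Under these conditions the minimax theorem [9] gives a single $f$ with objective at most $\alpha$ for all $(\rho_1,\rho_2)$. Blame player 2 when $f(h)\ge1/2$, and player 1 otherwise. ∎

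## Appendix C. Lower Bound on Sample Complexity

**Proof of Theorem 5.2.**

*Instances.* Let $L$ be the largest multiple of 4 below $S$, so $L\ge S/2$. Use states $0,\ldots,L$, and make any others absorbing. States $0$ and $L$ are absorbing, and only $L$ has a reward, equal to 1. One player has actions $1,\ldots,A$, and play starts at $L/2$.

Fix $\theta$ with $\theta L\le1/16$. Each interior state $j$ has an independent label $z_j$, equal to $0$ with probability $1/2$ and otherwise uniform on $\{1,\ldots,A\}$. Every action moves down with probability $\beta$. It moves up with probability $\beta(1+\theta)$ if it equals $z_j$, and with probability $\beta$ otherwise. The remaining probability, at least $1/4$, stays at $j$. Assumption 1 holds.

*Loss.* Let $V(j)$ be the probability of reaching $L$ when every nonzero label is played. The increments $d_j=V(j+1)-V(j)$ sum to 1, and consecutive ones have ratio $1$ or $1+\theta$. So they are all within a factor $e^{\theta L}\le2$ of one another.

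A *mistake* is an action other than $z_j$ at a state with $z_j\ne0$. The process $V(s_t)$ has drift $-\beta\theta d_j$ at mistakes and zero drift elsewhere. So the *loss* of any strategy satisfies
$$V(L/2)-\Pr(\text{reach }L)\ \ge\ \frac{\beta\theta}{2L}\,\mathbb E[\text{number of mistakes}].$$
Since $s_t$ is a submartingale, the loss is at most $(e^{\theta L}-1)/2\le\theta L$. A uniform $\varepsilon$-equilibrium has loss at most $\varepsilon$. A correct algorithm therefore has expected loss at most $\varepsilon+\delta\theta L$.

*Visits.* Let $L/2<j\le3L/4$. Under any strategy, $j$ is reached with probability at least $2/3$. By optional stopping for $V(s_t)$ and $s_t$, a given visit to $j$ is the last with probability at most
$$2\beta\cdot\frac2{L-j}+\frac\beta j\le\frac{18\beta}L.$$
Put $n_0=\lceil L/(72\beta)\rceil$. The event $F_j$ of at least $n_0$ visits then has probability at least $1/2$. On $F_j$, let $\hat z_j$ be a most frequent action in the first $n_0$ visits. If $z_j\notin\{0,\hat z_j\}$, at least $n_0/2$ mistakes occur at $j$.

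*Information.* Suppose the algorithm draws at most $\bar n=AL/(2048\beta\theta^2)$ samples in expectation on every instance. For at least $L/8$ of the states $j$ above, it draws at most $8\bar n/L$ samples at $j$ on average over the labels. Conditional on $z_j=0$, it then draws at most $16\bar n/L$.

Fix such a $j$. Let $\mathbb P_a$ be the joint law, given $z_j=a$, of the sampling and of the subsequent play up to the $n_0$-th action at $j$ or absorption. One transition from $(j,a)$ has KL divergence at most $2\beta\theta^2$ between $\mathbb P_0$ and $\mathbb P_a$, by the $\chi^2$ bound. The chain rule gives
$$\sum_{a=1}^A\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_a)\le2\beta\theta^2(16\bar n/L+n_0)\le A/32.$$
By Pinsker's and Jensen's inequalities,
$$\frac1A\sum_{a=1}^A\mathbb P_a(F_j,\ \hat z_j\ne a)\ge\frac{A-1}{2A}-\frac18\ge\frac18.$$

*Conclusion.* The expected loss is at least
$$\frac L8\cdot\frac12\cdot\frac18\cdot\frac{n_0}2\cdot\frac{\beta\theta}{2L}\ge c_1\theta L,\qquad c_1=\frac1{40000}.$$
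For $\varepsilon,\delta\le c_1/48$, choose $\theta L=3\varepsilon/c_1$. The expected loss is then at least $3\varepsilon$, whereas correctness bounds it by $2\varepsilon$. So on some instance the algorithm draws more than $\bar n=\Omega(S^3A/(\beta\varepsilon^2))$ samples in expectation. ∎
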